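\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Gaussian States Minimize the Output Entropy of the Multimode Attenuator with Quantum Memory Above a Universal Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimum output entropy of the $n$-mode quantum-limited attenuator when the input is correlated with an arbitrary quantum memory, and both the entropy of the memory and the joint entropy of input and memory are fixed.
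We assume that the input has finite energy, and that the two entropies are finite and exceed a universal constant per mode.
The constant does not depend on $n$, on the memory or on the transmissivity; we do not compute it.
The minimum is attained by Gaussian states, and it is strictly larger than the bound given by the conditional Entropy Power Inequality whenever the two entropies differ and the channel is nontrivial.
The result follows from a quantum version of Costa's theorem: above the threshold, the entropy photon number of output and memory is concave in the transmissivity.
The proof rests on a second-order isoperimetric inequality for arbitrary matrices, which we derive from a lower bound to the entropy of a state that supports approximate canonical commutation relations.
For operators that lower the energy of a finite-dimensional Gibbs state by a fixed amount, this lower bound is explicit and sharp at every temperature.
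\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} converse theorems for Gaussian communication networks compare the entropies of one signal seen through several noise levels.
For classical signals, two levels are compared by the Entropy Power Inequality.
Three levels are compared by Costa's theorem \cite{costa,villani}, according to which the entropy power is concave in the variance of the added Gaussian noise.

For optical signals in the quantum regime the basic noise is loss, described by the quantum-limited attenuator $\Phi_\lambda$ of transmissivity $\lambda$.
The natural scale for the entropy $S$ of $n$ modes is the entropy photon number $g^{-1}(S/n)$, where $g(E)$ is the entropy of a thermal mode with $E$ photons on average.
It was conjectured in \cite{guha} that the attenuator reduces this number at most by the factor $\lambda$.
De Palma, Trevisan and Giovannetti proved the conjecture for one mode \cite{source}, by combining a majorization theorem \cite{passive} with an isoperimetric inequality for the first derivative of the entropy.
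A proof for any number of modes at finite energy has recently been given as a case of the Entropy Photon-number Inequality \cite{epni}, and further multimode channels are treated in \cite{beigi}.

These results do not cover a signal $A$ that is entangled with a quantum memory $M$ of prescribed entropy.
This is the situation of a receiver who shares a given amount of entanglement with the sender, or who has already collected part of the light.
The bound available for the output $B$ is then the conditional Entropy Power Inequality \cite{koenig,cepi}, which extends the inequalities of \cite{ks,dmg} and gives
\begin{equation}\label{cepi}
e^{S(BM)/n}\geq\lambda\,e^{S(AM)/n}+(1-\lambda)\,e^{S(M)/n}\;.
\end{equation}
It is the best possible bound in terms of conditional entropies, but when $S(AM)\neq S(M)$ Gaussian states approach it only as the entropy of the memory diverges.
The known quantum versions of Costa's theorem concern the same exponential scale \cite{hkv,dh}, or the entropy itself \cite{lupu}.

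Here we prove that the exponential in \eqref{cepi} can be replaced by $g^{-1}$ for any number of modes, any memory and any transmissivity, provided that the energy is finite and that $S(AM)/n$ and $S(M)/n$ are finite and exceed a universal constant (Theorem \ref{thmmain}).
The resulting bound is attained by a Gaussian state for every pair of entropies, so it gives the exact minimum of $S(BM)$ in this range.
We expect the threshold to be unnecessary, but our proof needs it.

The main step is an isoperimetric inequality for the second derivative of the entropy (Theorem \ref{thmiso}).
The first derivative is an average of commutators, and the second is controlled by their mean square.
If the second derivative is small compared to the square of the first, then $n$ operators approximately satisfy the canonical commutation relations and almost commute with the state.
We have to show that the state then has the entropy of $n$ hot oscillators.
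The relations hold only in mean square, so the Stone--von Neumann theorem does not apply, and approximate relations can in general be realized in a very small space \cite{overlap}.
We use the operators themselves to drive a quantum Markov semigroup that preserves the state, and we let it act on one half of a purification.
Since the state does not move, the errors in the commutation relations stay under control at all times.
The entropy generated is at most twice the entropy of the state, and we bound its rate from below with linear estimators.
The argument uses neither majorization nor the results of \cite{epni,beigi}.
For ladder operators of a Gibbs state it gives an explicit bound that is sharp at every temperature (Theorem \ref{thmladder}).

Section \ref{setup} fixes the notation and states Theorem \ref{thmmain}.
The isoperimetric inequality occupies Section \ref{seciso}, and is integrated in Section \ref{secproof}.
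Section \ref{broadcast} gives two consequences for the Gaussian broadcast channel, and we conclude in Section \ref{secconcl}.
Some elementary estimates are deferred to Appendix \ref{aux}.

\section{Setup and main result}\label{setup}
Let $A$ be a system of $n$ bosonic modes with ladder operators $a_1,\ldots,a_n$, and let $M$ be a quantum system with a separable Hilbert space.
A beamsplitter of transmissivity $0\leq\lambda\leq1$ mixes each mode of $A$ with the vacuum.
We call $B$ the transmitted modes and $C$ the reflected modes.
The attenuator $\Phi_\lambda$ is the channel from $A$ to $B$, and the channel from $A$ to $C$ is $\Phi_{1-\lambda}$ up to a phase rotation.
The channels $\Phi_{e^{-\tau}}$ form a semigroup with generator
\begin{equation}\label{generator}
\rho\mapsto\sum_{i=1}^n\left(a_i\,\rho\,a_i^\dag-\tfrac12\left\{a_i^\dag a_i,\,\rho\right\}\right)\;.
\end{equation}

A thermal mode with mean photon number $E>0$ has entropy $g(E)=(E+1)\ln(E+1)-E\ln E$, and we set $g(0)=0$.
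Throughout the paper $E$, $\beta$ and $d$ are related by
\begin{equation}\label{defc}
\beta=g'(E)=\ln\frac{E+1}{E}\;,\qquad d=2\sinh\frac\beta2=\frac{1}{\sqrt{E(E+1)}}\;,\qquad c(E):=\frac{\beta^2}{d^2}=-\frac{g'(E)^2}{g''(E)}\;.
\end{equation}
The number $c(E)$ is the heat capacity of the mode. It increases from $0$ to $1$.

\begin{thm}\label{thmmain}
There is a universal constant $E_*$ with the following property.
Let $n\geq1$, let $\rho_{AM}$ have finite mean photon number in $A$ and $S(M)<\infty$, and let
\begin{equation}
N(\lambda)=g^{-1}\left(\tfrac1n\,S\big((\Phi_\lambda\otimes\mathrm{id}_M)(\rho_{AM})\big)\right)\;,\qquad0\leq\lambda\leq1\;.
\end{equation}
Then the set where $N\geq E_*$ is an interval, possibly empty, and $N$ is concave on it.
In particular, if $S(M)=n\,g(E_0)$ and $S(AM)=n\,g(E_1)$ with $E_0,E_1\geq E_*$, then for any $0\leq\lambda\leq1$
\begin{equation}\label{main}
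S(BM)\geq n\,g\big(\lambda E_1+(1-\lambda)E_0\big)\;.
\end{equation}
For any $E_0,E_1\geq0$ there is a Gaussian state with these entropies and an $n$-mode memory that achieves equality in \eqref{main} for all $\lambda$.
\end{thm}

Since $c<1$, the function $e^{g}$ is strictly concave.
Hence \eqref{main} is strictly stronger than \eqref{cepi} for $E_0\neq E_1$ and $0<\lambda<1$.

\section{Isoperimetric inequality}\label{seciso}
In this Section $\rho$ is a full-rank state on a finite-dimensional Hilbert space.
We equip the operators with the scalar product
\begin{equation}
\ip{X}{Y}=\Tr\left[\rho^{1/2}X^\dag\rho^{1/2}Y\right]
\end{equation}
and with its norm, which satisfies $\|X^\dag\|=\|X\|$.
The map $s:X\mapsto[\ln\rho,X]$ is self-adjoint.
If $\rho_j$ are the eigenvalues of $\rho$, a function $k(s)$ multiplies the matrix element $X_{jl}$ by $k(\ln(\rho_j/\rho_l))$.
We also use the letter $s$ for the argument of such functions, and we put $X(t)=e^{its}X=\rho^{it}X\rho^{-it}$.
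We have
\begin{equation}\label{orders}
\Tr\rho X^\dag Y=\ip{X}{e^{-s/2}Y}\;,\qquad\Tr\rho YX^\dag=\ip{X}{e^{s/2}Y}\;,\qquad\Tr\rho\,[Y,X^\dag]=\ip{X}{2\sinh\tfrac s2\;Y}\;.
\end{equation}
For tuples $X=(X_1,\ldots,X_n)$, maps act on each component and scalar products are summed over the components.
We define
\begin{equation}\label{defFG}
F(X)=\ip{X}{sX}\;,\qquad
\Gamma(X)=\int_{\mathbb R}\sum_{i,j=1}^n\left(\big\|[X_i,X_j(t)^\dag]\big\|^2+\big\|[X_i,X_j(t)]\big\|^2\right)\frac{\pi\,\mathrm dt}{2\cosh^2\pi t}\;.
\end{equation}

\begin{thm}[Isoperimetric inequality]\label{thmiso}
There is a universal constant $E_\sharp$ such that, for any $n$, any $E\geq E_\sharp$, any $\rho$ as above with $S(\rho)\leq n\,g(E)$, and any $n$-tuple $X$,
\begin{equation}\label{iso}
F(X)^2\leq n\,c(E)\,\Gamma(X)\;.
\end{equation}
\end{thm}

We will use the Fourier transforms
\begin{equation}\label{fourier}
\int_{\mathbb R}\frac{e^{ity}\,\mathrm dt}{\cosh2\pi t}=\frac{1}{2\cosh(y/4)}\;,\qquad
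\int_{\mathbb R}\frac{\pi\,e^{ity}\,\mathrm dt}{2\cosh^2\pi t}=\frac{y/2}{\sinh(y/2)}=:b(y)\;.
\end{equation}
In this Section and in the Appendix, $C$ and $\kappa$ denote positive universal constants that may change from line to line.
In particular they do not depend on $n$, $\rho$, $\beta$ or the dimension.

\subsection{A semigroup that preserves the state}
We fix an $n$-tuple $W$, and let $Z$ range over the $2n$ operators $W_i$, $W_i^\dag$.
We write $Z_\pm=e^{\pm s/4}Z$, so that $(Z_\pm)^\dag=(Z^\dag)_\mp$, and we set
\begin{equation}\label{defL}
H=\frac{1}{2\cosh(s/4)}\sum_Z(Z_+)^\dag Z_+\;,\qquad G=e^{s/4}H\;,\qquad
\cL Y=G^\dag Y+YG-\sum_Z(Z_+)^\dag\,Y\,Z_+\;.
\end{equation}
The operator $H$ is self-adjoint and $G+G^\dag=\sum_Z(Z_+)^\dag Z_+$.
Hence $e^{-\tau\cL}$ is a quantum Markov semigroup in the Heisenberg picture, with jump operators $Z_+$.
Generators of this type and their Dirichlet forms are known \cite{park,ckg}.
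We include the short verification.

\begin{lem}\label{lemdir}
For any operators $Y,Y'$,
\begin{equation}\label{dirichlet}
\ip{Y}{\cL Y'}=\int_{\mathbb R}\sum_Z\ip{[Z(t),Y]}{[Z(t),Y']}\frac{\mathrm dt}{\cosh2\pi t}\;.
\end{equation}
In particular $\cL$ is self-adjoint and positive, and the semigroup preserves $\rho$.
\end{lem}
\begin{proof}
The map $Y\mapsto\tilde Y=\rho^{1/4}Y\rho^{1/4}$ turns our scalar product into the Hilbert--Schmidt one.
It sends $[Z,Y]$ to $Z_+\tilde Y-\tilde YZ_-$, and $\cL Y$ to $H\tilde Y+\tilde YH-\sum_ZZ^\dag\tilde YZ$.
We compose the commutator map with its adjoint, sum over $Z$, and exchange $Z$ with $Z^\dag$ in two of the four terms. The result is
\[
\sum_Z\left((Z_+)^\dag Z_+\tilde Y+\tilde Y(Z_+)^\dag Z_+-(Z^\dag)_-\tilde YZ_--(Z^\dag)_+\tilde YZ_+\right)\;.
\]
We now replace $Z$ by $Z(t)$ and integrate with \eqref{fourier}.
The first two terms give $H\tilde Y+\tilde YH$.
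In the last two, we decompose $Z^\dag$ and $Z$ into eigenvectors of $s$ with eigenvalues $s_1$ and $s_2$.
Each pair carries the factor $2\cosh\frac{s_1+s_2}{4}$, which the integral cancels.
This proves \eqref{dirichlet}, and the choice $Y=\mathbb I$ gives $\Tr\rho\,\cL Y'=0$.
\end{proof}

We now fix $\beta>0$ and normalize the generator and the tuple by
\begin{equation}
\cH=\tfrac2d\,\cL\;,\qquad P_\sigma=e^{-\sigma\cH}\;,\qquad\xi=\sqrt d\;W\;.
\end{equation}
For $0\leq v\leq1$ we define
\begin{equation}
m_v(s)=(1-v)\,e^{-s/2}+v\,e^{s/2}\;,\qquad m=m_v(\beta)\;,\qquad
y_v(s)=\frac{\sinh(s/2)}{\sinh(\beta/2)}\;\frac{m_v\big((s+\beta)/2\big)}{m_v(s)}\;.
\end{equation}
The next Lemma follows the strategy of integrating a Fisher information along a semigroup \cite{ks,cepi}, and uses the standard resolvent decomposition of the logarithm \cite{lr}.

\begin{lem}\label{lemprod}
Let $0<\sigma_0<\sigma_1<\infty$, and let $U,V$ be $n$-tuples that depend continuously on $(\sigma,v)\in[\sigma_0,\sigma_1]\times[0,1]$. Then
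\begin{equation}\label{prod}
S(\rho)\geq\int_{\sigma_0}^{\sigma_1}\!\mathrm d\sigma\int_0^1\!\mathrm dv\left(2\re\ip{y_v(s)\,\xi+U}{P_\sigma V}-\frac1m\ip{U}{m_v(s)\,U}-m\ip{V}{m_v(-s)\,V}\right).
\end{equation}
\end{lem}
\begin{proof}
For an operator $L$ and a full-rank state $\omega$ with eigenvalues $\omega_j$, let
\begin{equation}\label{defJ}
J_v(L,\omega)=\sum_{j,l}\frac{|L_{jl}|^2\,(\omega_j-\omega_l)^2}{(1-v)\,\omega_l+v\,\omega_j}
=\max_O\Big(2\re\Tr\omega\,[O,L^\dag]-\Tr\omega\big((1-v)\,O^\dag O+v\,OO^\dag\big)\Big)\;.
\end{equation}
The second equality follows by maximizing over each matrix element of $O$.
A jump operator $L$ contributes to the time derivative of $S(\omega)$ the amount
\begin{equation}\label{rate}
-\sum_{j,l}|L_{jl}|^2\,\omega_l\ln\frac{\omega_j}{\omega_l}=-\Tr\omega\,[L,L^\dag]+\int_0^1v\,J_v(L,\omega)\,\mathrm dv\;,
\end{equation}
while the Hamiltonian part of a generator does not contribute.

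We purify $\rho$ by the vector $\rho^{1/2}$ of the Hilbert--Schmidt space.
The system acts by left multiplication, and the purifying system $R$ by the right multiplications $V_R:\phi\mapsto\phi V$.
Let $\omega_\tau$ be the state obtained by applying the semigroup to the system for the time $\tau=2\sigma/d$.
Its marginals do not depend on $\tau$, so $0\leq S(\omega_\tau)\leq2S(\rho)$.
Its correlations are $\Tr\omega_\tau\,U^\dag V_R=\ip{U}{P_\sigma V}$.
We may compute as if $\omega_\tau$ had full rank.
Indeed, we can mix it with the stationary state $\rho\otimes\rho_R$ with weight $\delta$, which changes the correlations by $O(\delta)$, and let $\delta\to0$ at the end.

The sum of \eqref{rate} over the jump operators vanishes at $\omega=\rho$, since $\rho$ is stationary.
The jump operators are $(W_i)_+$ and $((W_i)_-)^\dag$, and $J_v(L^\dag,\cdot)=J_{1-v}(L,\cdot)$.
With $\Delta_v(L)=J_v(L,\omega_\tau)-J_v(L,\rho)$, we get
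\begin{equation}\label{rate2}
\frac{\mathrm d}{\mathrm d\tau}S(\omega_\tau)=\int_0^1\sum_{i=1}^n\Big(v\,\Delta_v\big((W_i)_+\big)+(1-v)\,\Delta_v\big((W_i)_-\big)\Big)\,\mathrm dv\;.
\end{equation}
By \eqref{orders}, the maximizer in \eqref{defJ} for $\omega=\rho$ is $Y=2\sinh(s/2)\,m_v(s)^{-1}L$.
For $\omega=\omega_\tau$, the choice $O=Y+U'-V'_R$ gives
\[
\Delta_v(L)\geq2\re\ip{Y+U'}{P_\sigma V'}-\ip{U'}{m_v(s)\,U'}-\ip{V'}{m_v(-s)\,V'}\;.
\]
For $L=(W_i)_\pm$ we take $U'=e^{\pm\beta/4}\sqrt d\,U_i/m$ and $V'=e^{\pm\beta/4}\sqrt d\,V_i$.
The integrand in \eqref{rate2} is then at least $d$ times the integrand in \eqref{prod}.
The claim follows by integration, since $\mathrm d\tau=2\,\mathrm d\sigma/d$.
\end{proof}

From now on $\iint$ stands for $\int_0^\infty\mathrm d\sigma\int_0^1\mathrm dv$, and
\begin{equation}\label{deftheta}
q=e^{-\sigma}\;,\qquad\epsilon=v(1-v)\,d^2=m_v(\beta)\,m_v(-\beta)-1\;,\qquad\theta=\frac{q}{1+\epsilon-q^2}\;.
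\end{equation}
The function $g$ enters through the identity
\begin{equation}\label{gint}
\iint q\,\theta=\frac12\int_0^1\ln\left(1+\frac1\epsilon\right)\mathrm dv=\frac12\int_0^1\ln\frac{(E+v)(E+1-v)}{v\,(1-v)}\,\mathrm dv=g(E)\;.
\end{equation}

\subsection{Ladder operators}
The simplest case of Lemma \ref{lemprod} already gives a sharp inequality.

\begin{thm}\label{thmladder}
Let $\beta>0$, and let $W\neq0$ be a tuple with $[\ln\rho,W_i]=\beta\,W_i$ for all $i$. Then
\begin{equation}\label{ladder}
S(\rho)\geq g(E)\;\frac{\left(\sum_i\Tr\rho\,[W_i,W_i^\dag]\right)^2}{\sum_{i,j}\left(\big\|[W_i,W_j^\dag]\big\|^2+\big\|[W_i,W_j]\big\|^2\right)}\;.
\end{equation}
The constant $g(E)$ is optimal for every $\beta$ and every $n$.
\end{thm}
\begin{proof}
By \eqref{orders} and \eqref{dirichlet}, the ratio in \eqref{ladder} equals $\|\xi\|^4/\ip{\xi}{\cH\xi}$.
It does not change when $W$ is rescaled, so we can assume $\ip{\xi}{\cH\xi}=\|\xi\|^2$.
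Jensen's inequality then gives $\ip{\xi}{P_\sigma\xi}\geq q\|\xi\|^2$.
With $V=\theta\xi$ and $U=q\theta\xi$, the integrand in \eqref{prod} is at least
\[
\left(2q(\theta+q\theta^2)-\theta^2(q^2+1+\epsilon)\right)\|\xi\|^2=q\,\theta\,\|\xi\|^2\;,
\]
and \eqref{ladder} follows from \eqref{gint}.
For $n$ thermal modes with their ladder operators, truncated to finitely many levels, both sides tend to $n\,g(E)$ as the truncation is removed.
\end{proof}

\subsection{Arbitrary operators}
A general tuple is not an eigenvector of $s$.
We measure how far its commutators are from those of $n$ thermal modes at inverse temperature $\beta$ by
\begin{equation}\label{defD}
D(W)=\int_{\mathbb R}\sum_{i,j=1}^n\left(\big\|[W_i,W_j(t)^\dag]-e^{-i\beta t}\delta_{ij}\,\mathbb I\big\|^2+\big\|[W_i,W_j(t)]\big\|^2\right)\frac{\pi\,\mathrm dt}{2\cosh^2\pi t}\;.
\end{equation}
We assume $\beta\leq1/e$, we write $\Lambda=\ln(1/\beta)$, and we call $\mathbb S$ the strip $|\mathrm{Im}\,s|\leq2$.

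\begin{prop}\label{propmain}
For any $\beta$ smaller than a universal constant there is a function $a$, holomorphic on $\mathbb S$ and real on $\mathbb R$, with $a(\beta)=c(E)$ and $|a(s)|\leq Ce^{C|s|}$ on $\mathbb S$, such that for any $n$, $\rho$ and $W$
\begin{equation}\label{robust}
S(\rho)\geq n\,g(E)+\frac{d}{\beta^2}\ip{W}{\psi(s)\,W}-C\Lambda^2\,D(W)\;,
\end{equation}
where
\begin{equation}\label{defpsi}
\psi(s)=s\,(\beta-s)\,a(s)-C\,s^2(s-\beta)^2\,e^{C|s|}\;.
\end{equation}
\end{prop}

\begin{proof}
We abbreviate $\langle k\rangle=\ip{\xi}{k(s)\,\xi}$, and we set
\begin{equation}
f(s)=\frac{\sinh(s/2)}{\sinh(\beta/2)\,\cosh\big((s-\beta)/4\big)}\;.
\end{equation}
Both $f$ and $y_v$ vanish at $0$ and equal $1$ at $\beta$.
On $\mathbb S$ we have $\re m_v(s)\geq e^{-|s|/2}\cos1$ and $|\cosh((s-\beta)/4)|\geq\cos\frac12$.
Therefore $f$, $y_v$ and $1/m_v$ are holomorphic on $\mathbb S$, with
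\begin{equation}\label{strip}
|f(s)|+|y_v(s)|\leq\frac C\beta\,e^{C|s|}\;,\qquad\frac1{|m_v(s)|}\leq Ce^{C|s|}\;.
\end{equation}
We also have $|m-1|\leq\beta$.
All the bounds on $\theta$ and on its integrals used below are in Lemma \ref{lemint}.

\emph{Step 1: the action of $\cH$ on $\xi$.}
For a tuple $Y$, let $\nabla Y$ be the family $\big([Y_i,W_j(t)^\dag],\,[Y_i,W_j(t)]\big)_{i,j,t}$, regarded as a vector of the $L^2$ space of the measure $\mathrm dt/\cosh2\pi t$.
Lemma \ref{lemdir} says that $\cL=\nabla^*\nabla$.
Let $I$ be the family $(e^{-i\beta t}\delta_{ij}\mathbb I,\,0)$.
From \eqref{orders}, \eqref{fourier} and $\cosh2\pi t\geq\cosh^2\pi t$,
\[
\|I\|^2=\frac n2\;,\qquad\nabla^*I=\frac d2\,f(s)\,W\;,\qquad\|\nabla W-I\|^2\leq D(W)\;.
\]
Let $\nabla=\mathcal U\cL^{1/2}$ be the polar decomposition, and put $w=\sqrt2\,\mathcal U^*I$ and $z=\sqrt2\,\mathcal U^*(\nabla W-I)$. Then
\begin{equation}\label{wz}
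\cH^{1/2}\xi=w+z\;,\qquad\cH^{1/2}w=f(s)\,\xi\;,\qquad\|z\|^2\leq2D(W)\;,\qquad0\leq n-\|w\|^2\leq2D(W)\;.
\end{equation}
The last bound holds because $(1-\mathcal U\mathcal U^*)I=(1-\mathcal U\mathcal U^*)(I-\nabla W)$.
It follows that
\begin{equation}\label{moments}
\ip{w}{\cH w}=\langle f^2\rangle\;,\qquad\ip{w}{z}=\langle f\rangle-\|w\|^2\;.
\end{equation}
For $x\geq0$ let
\begin{equation}\label{defj}
j(x)=\int_0^\sigma e^{-tx}\,\mathrm dt\;,\qquad Q(x)=\frac{(x-1)^2}{x+1}\;,\qquad\Xi=\ip{w}{Q(\cH)\,w}\;.
\end{equation}
Since $P_\sigma=1-\cH\,j(\cH)$ and $j(1)=1-q$, \eqref{wz} gives
\begin{equation}\label{Pxi}
P_\sigma\xi=p(s)\,\xi+r\;,\qquad p=1-(1-q)f\;,\qquad r=\cH^{1/2}\Big(\big(j(1)-j(\cH)\big)\,w-j(\cH)\,z\Big)\;.
\end{equation}
By Lemma \ref{lemj},
\begin{equation}\label{rbound}
\|r\|\leq C\left(\sqrt\sigma+\sigma^2\right)\left(\sqrt\Xi+\|z\|\right)\;.
\end{equation}

\emph{Step 2: the estimators.}
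We apply Lemma \ref{lemprod} with $V=\theta\,\xi$ and $U=m\,\theta\,p(s)\,m_v(s)^{-1}\xi$.
By \eqref{Pxi}, the integrand is $\langle\ell_{\sigma,v}\rangle+2\re\ip{K(s)\,\xi}{r}$, where
\begin{equation}\label{deflK}
\ell_{\sigma,v}=2\,\theta\,y_v\,p+m\,\theta^2\;\frac{p^2-1-4v(1-v)\sinh^2(s/2)}{m_v}\;,\qquad K=\theta\,y_v+m\,\theta^2\,\frac{p}{m_v}\;.
\end{equation}
We split $K=K_0+K_1f+\tilde K$, with
\[
K_0=K(0)=m\,\theta^2\;,\qquad K_1=K(\beta)-K(0)=\theta-\theta^2(m-q)\;,\qquad|K_1|\leq2\theta+\beta\,\theta^2\;.
\]
The function $\tilde K$ vanishes at $0$ and $\beta$.
By \eqref{strip} and $\theta(1-q)\leq1$, it is bounded on $\mathbb S$ by $C(\theta/\beta+\theta^2)\,e^{C|s|}$.
Lemma \ref{lemdiv} and \eqref{rbound} then give
\begin{equation}\label{tildeK}
\iint2\left|\ip{\tilde K(s)\,\xi}{r}\right|\leq\frac C\beta\,\left\langle s^2(s-\beta)^2e^{C|s|}\right\rangle^{1/2}\left(\sqrt\Xi+\|z\|\right)\;.
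\end{equation}
For the other two terms, \eqref{wz} gives $\cH^{1/2}(K_0+K_1f(s))\,\xi=K_0(w+z)+K_1\cH w$. Hence
\begin{equation}\label{mainterms}
\iint2\re\ip{(K_0+K_1f(s))\,\xi}{r}=\ip{w}{h_0(\cH)\,w}-\re\ip{w}{h_1(\cH)\,z}-\ip{z}{h_2(\cH)\,z}\;,
\end{equation}
where
\begin{align*}
h_0(x)&=\iint2\,(K_0+K_1x)\,\big(j(1)-j(x)\big)\;,\\
h_1(x)&=\iint\Big(2K_0\,\big(2j(x)-j(1)\big)+2K_1\,x\,j(x)\Big)\;,\qquad h_2(x)=\iint2K_0\,j(x)\;.
\end{align*}
These integrals converge absolutely, because $0\leq j\leq\sigma$.
So does $\iint\ell_{\sigma,v}$, as shown in Step 4.
We can therefore let $\sigma_0\to0$ and $\sigma_1\to\infty$ in \eqref{prod}.

\emph{Step 3: the dependence on $\cH$.}
By Lemma \ref{lemj},
\begin{equation}\label{h12}
0\leq h_2(x)\leq C\Lambda\;,\qquad|h_1(x)-h_1(1)|\leq C\Lambda\sqrt{Q(x)}\;.
\end{equation}
We have no a priori bound on $\Xi$. It will be absorbed by $h_0$, which lies above its tangent at $1$.
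To see this, let $R_\sigma(x)=e^{-\sigma x}-q+\sigma q\,(x-1)\geq0$ be the remainder of the first-order Taylor expansion of $e^{-\sigma x}$ at $x=1$.
Up to an affine function of $x$, the integrand of $h_0$ is $2K_1e^{-\sigma x}-2K_0\int_0^\sigma e^{-tx}\,\mathrm dt$.
Since $h_0(1)=0$, exchanging the order of integration in the second term gives
\[
h_0(x)-h_0'(1)\,(x-1)=\iint R_\sigma(x)\left(2\theta-2\theta^2(m-q)-\frac{m\,q\,\theta}{1+\epsilon}\right)\;.
\]
We have $|m-1|\leq\beta$ and $\theta(1-q)\leq q/(1+q)$, so the bracket is at least
\[
\theta\left(\frac{2}{1+q}-q\right)-\beta\left(2\theta^2+\theta\right)\geq\theta\,(1-q)-\beta\left(2\theta^2+\theta\right)\;.
\]
By Lemma \ref{lemj}, the first term contributes at least $\kappa\,Q(x)$, already from $1\leq\sigma\leq2$.
The second contributes at most $C\beta\Lambda\,Q(x)$ in absolute value.
For small $\beta$ we conclude that
\begin{equation}\label{h0}
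h_0(x)\geq h_0'(1)\,(x-1)+\kappa\,Q(x)\;.
\end{equation}
Since $K_0+K_1=\theta+q\theta^2$,
\begin{equation}\label{hvalues}
h_0'(1)=\iint2\,(\theta+q\theta^2)\,(1-q-\sigma q)\in[0,C]\;,\qquad h_1(1)=\iint2\,(\theta+q\theta^2)\,(1-q)\in[0,C\Lambda]\;.
\end{equation}
Moreover $2q(\theta+q\theta^2)=-\partial_\sigma(q\theta)$, so an integration by parts and \eqref{gint} give
\begin{equation}\label{hdiff}
h_1(1)-h_0'(1)=g(E)\;.
\end{equation}
By \eqref{moments} and \eqref{h12}--\eqref{hdiff}, the right-hand side of \eqref{mainterms} is at least
\[
g(E)\,\|w\|^2+\left\langle h_0'(1)f^2-h_1(1)f\right\rangle+\kappa\,\Xi-C\Lambda\sqrt\Xi\,\|z\|-C\Lambda\|z\|^2\;.
\]
We combine this with \eqref{tildeK}, absorb the terms containing $\sqrt\Xi$ into $\kappa\,\Xi$ by Young's inequality, and use \eqref{wz} and $g(E)\leq C\Lambda$. The result is
\begin{equation}\label{almost}
S(\rho)\geq n\,g(E)+\langle\ell\rangle-\frac{C}{\beta^2}\left\langle s^2(s-\beta)^2e^{C|s|}\right\rangle-C\Lambda^2D(W)\;,\qquad
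\ell=h_0'(1)f^2-h_1(1)f+\iint\ell_{\sigma,v}\;.
\end{equation}

\emph{Step 4: the function $\ell$.}
It depends only on $\beta$.
By \eqref{strip}, \eqref{deflK} and $1-q\leq\sigma$, we have on $\mathbb S$
\[
|\ell_{\sigma,v}(s)|\leq Ce^{C|s|}\left(\frac\theta\beta+\frac{\theta\sigma}{\beta^2}+\frac{\theta^2\sigma}{\beta}+\frac{\theta^2\sigma^2}{\beta^2}+\theta^2\,v(1-v)\right)\;.
\]
Together with \eqref{hvalues}, this shows that $\ell$ is holomorphic on $\mathbb S$ with $|\ell(s)|\leq C\beta^{-2}e^{C|s|}$.
Clearly $\ell(0)=0$.
At $s=\beta$ we have $\ell_{\sigma,v}=q\theta$, so $\ell(\beta)=0$ by \eqref{gint} and \eqref{hdiff}.
At the same point, $y_v'=f'-m_v'/(2m)$ and $p'=-(1-q)f'$.
With $q\theta+q^2\theta^2=(1+\epsilon)\,\theta^2$, this gives
\[
\ell_{\sigma,v}'(\beta)=\Big(2q\theta-2\,(\theta+q\theta^2)(1-q)\Big)f'(\beta)-\theta^2\,\partial_\beta\epsilon\;.
\]
The terms proportional to $f'(\beta)$ cancel in $\ell'(\beta)$, by \eqref{gint}, \eqref{hvalues} and \eqref{hdiff}.
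The last term is $\partial_\beta(q\theta)$, so
\[
\ell'(\beta)=\partial_\beta\,g(E)=-\beta/d^2\;.
\]
By Lemma \ref{lemdiv}, $a(s)=\beta^2\ell(s)/\big(s(\beta-s)\big)$ has the stated bound, and $a(\beta)=-\beta\,\ell'(\beta)=c(E)$.
Since $\xi=\sqrt d\,W$, \eqref{almost} is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thmiso}}
It is sufficient to prove that, for $\beta$ smaller than a universal constant and any $X$,
\begin{equation}\label{linear}
\frac{2F(X)}{\sqrt{c(E)}}\leq\Gamma(X)+n\;.
\end{equation}
Indeed, optimizing over the rescalings of $X$ gives \eqref{iso} when $F(X)\geq0$, and replacing each $X_i$ by $X_i^\dag$ changes the sign of $F$ and preserves $\Gamma$.

We expand the square in \eqref{defD} with \eqref{orders} and \eqref{fourier}.
Since $\sqrt{c(E)}=b(\beta)$, we find that \eqref{linear} is equivalent to
\begin{equation}\label{target}
\ip{X}{\varphi(s)\,X}\leq D(X)\;,\qquad\varphi(s)=2s\left(\frac1{b(\beta)}-\frac{b(s-\beta)}{b(s)}\right)\;.
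\end{equation}
Like $\psi$, the function $\varphi$ vanishes at $0$ and $\beta$.
We will apply Proposition \ref{propmain} to a filtered tuple $W=k(s)X$, for which the two functions can be compared.

\begin{lem}\label{lemfilter}
For small $\beta$ there are a number $0<\alpha\leq C$ and a real function $k(s)=\int_{\mathbb R}\hat k(t)\,e^{its}\,\mathrm dt$ such that
\begin{equation}\label{filter}
k(\beta)=1\;,\qquad|\hat k(t)|\leq Ce^{-\kappa t^2}\;,\qquad\varphi(s)\leq\alpha\,\beta\,k(s)^2\,\psi(s)\quad\forall\,s\in\mathbb R\;.
\end{equation}
\end{lem}
\begin{proof}
The function $\eta=-\ln b$ is smooth, and satisfies $|\eta'|\leq\frac12$ and
\[
\eta''(y)=\frac1{y^2}-\frac{1}{4\sinh^2(y/2)}\geq\frac{\kappa}{1+y^2}\;.
\]
Let $\zeta=s(s-\beta)$.
Since $\varphi(s)=2s\left(e^{\eta(\beta)}-e^{\eta(s)-\eta(s-\beta)}\right)$, we have $\varphi=-\beta\,\zeta\,u$, with
\[
u(s)=2\int_0^1\!\!\int_0^1e^{\eta(y)-\eta(y-\beta)}\;\eta''(y-\beta t')\,\mathrm dt'\,\mathrm dt\;,\qquad y=\beta+t\,(s-\beta)\;.
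\]
Thus $u(s)\geq\kappa/(1+s^2)$ on $\mathbb R$, and $u,u',u''$ are bounded by $C$ on $[-2,2]$.
By Cauchy's estimates the same bound holds for $a,a',a''$.
As $a(\beta)=c(E)\to1$ for $\beta\to0$, we have $a\geq\frac12$ on $[0,\beta]$ for small $\beta$.
We can then choose $\alpha>0$ and $\nu\in\mathbb R$ such that
\[
\gamma(s)=\alpha\,e^{2\nu(s-\beta)}\,\frac{a(s)}{u(s)}
\]
equals $1$ at $0$ and at $\beta$.
We have $\alpha=u(\beta)/a(\beta)\leq C$, and $|\nu|\leq C$ by the mean value theorem.
It follows that $|\gamma(s)-1|\leq C|\zeta|\,e^{C|s|}$ on $\mathbb R$: for $|s|\leq2$ by the bound on $\gamma''$, and for $|s|\geq2$ because $|\zeta|\geq2$.

We set $k(s)=e^{-\mu\zeta+\nu(s-\beta)}$, with $\mu\geq1$ to be chosen.
From \eqref{defpsi},
\[
\frac{\alpha\,k^2\,\psi}{u}\geq-e^{-2\mu\zeta}\left(\zeta+C_1\,\zeta^2\,e^{C_1|s|}\right)
\]
with a universal $C_1$ that does not depend on $\mu$.
The right-hand side is at least $-\zeta$, as required, if $(e^{2\mu\zeta}-1)/\zeta\geq C_1e^{C_1|s|}$.
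For $\mu\beta^2\leq1$, Jensen's inequality gives
\[
\frac{e^{2\mu\zeta}-1}{\zeta}=\int_0^{2\mu}e^{t\zeta}\,\mathrm dt\geq2\mu\,e^{\mu\zeta}\geq2\mu\,e^{(s-\beta/2)^2-1/4}\;.
\]
So the condition holds for all $s$ if we first fix a large universal $\mu$, and then take $\beta$ small.
Finally, $k$ is a Gaussian with fixed width and bounded height, which gives the bound on $\hat k$.
\end{proof}

Let $W=k(s)X=\int\hat k(t)\,X(t)\,\mathrm dt$.
We call $\delta_X(t)^2$ the sum over $i,j$ in the definition \eqref{defD} of $D(X)$.
Since $k(\beta)=1$,
\[
[W_i,W_j(t)^\dag]-e^{-i\beta t}\delta_{ij}\mathbb I=\int_{\mathbb R^2}\hat k(t_1)\,\overline{\hat k(t_2)}\;e^{it_1s}\left([X_i,X_j(t')^\dag]-e^{-i\beta t'}\delta_{ij}\mathbb I\right)\mathrm dt_1\,\mathrm dt_2\;,
\]
where $t'=t+t_2-t_1$, and similarly for $[W_i,W_j(t)]$.
As $e^{it_1s}$ is unitary, we get $\delta_W(t)\leq\int|\hat k(t_1)\hat k(t_2)|\,\delta_X(t')\,\mathrm dt_1\,\mathrm dt_2$.
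Minkowski's inequality and $\cosh\pi t'\leq e^{\pi|t_1|+\pi|t_2|}\cosh\pi t$ then give
\begin{equation}\label{DW}
D(W)\leq\left(\int_{\mathbb R}|\hat k(t)|\,e^{\pi|t|}\,\mathrm dt\right)^4D(X)\leq C\,D(X)\;.
\end{equation}
We now use \eqref{filter}, then \eqref{robust} with the hypothesis $S(\rho)\leq n\,g(E)$, and then \eqref{DW}:
\begin{equation}\label{last}
\ip{X}{\varphi(s)\,X}\leq\alpha\,\beta\ip{W}{\psi(s)\,W}\leq C\,\frac{\beta^3}{d}\,\Lambda^2\,D(W)\leq C\,\beta^2\Lambda^2\,D(X)\;.
\end{equation}
Since $\beta\Lambda\to0$ for $\beta\to0$, \eqref{target} holds for all $\beta$ smaller than a universal constant.\hfill$\square$

\section{Proof of Theorem \ref{thmmain}}\label{secproof}
We first suppose that $M$ has finite dimension, and that $\rho_{AM}$ is a full-rank state on the space $\mathcal K$ of the vectors of $AM$ with at most $k$ photons in $A$.
The ladder operators preserve $\mathcal K$, and the attenuator has the Kraus operator $\lambda^{\frac12\sum_ia_i^\dag a_i}$.
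Hence $\rho_\lambda=(\Phi_\lambda\otimes\mathrm{id}_M)(\rho_{AM})$ is a full-rank state on $\mathcal K$ for any $0<\lambda\leq1$.
We write $S(\lambda)=S(\rho_\lambda)$, and we call $T_i$ the restriction of $a_i$ to $\mathcal K$.
The next computation is a quantum version of the one in \cite{villani}; related commutation arguments appear in \cite{cm,lupu}.

\begin{lem}\label{lemder}
Let $0<\lambda\leq1$, $\rho=\rho_\lambda$ and $X=e^{-s/4}T$. Then
\begin{equation}
\lambda\,S'(\lambda)=F(X)\;,\qquad-\lambda^2\,S''(\lambda)\geq\Gamma(X)\;.
\end{equation}
\end{lem}
\begin{proof}
Let a dot denote the derivative with respect to $\tau=-\ln\lambda$.
The left-hand side of \eqref{rate} gives $-\dot S=\ip{T}{s\,e^{-s/2}T}=F(X)=:F$.
This is the first claim, and it implies $-\lambda^2S''=\dot F+F$.

For $0\leq v\leq1$ let
\begin{equation}\label{defchi}
\chi_v=\max_Y\sum_j\Tr\rho\left(Y_j^\dag T_j+T_j^\dag Y_j-(1-v)\,Y_j^\dag Y_j-v\,Y_jY_j^\dag\right)\;.
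\end{equation}
By \eqref{orders} the maximizer is $Y=(1-v+ve^s)^{-1}T$, and
\[
\chi_v=\sum_j\Tr\rho\,Y_j^\dag T_j\;,\qquad F=\int_0^1\frac{\chi_0-\chi_v}{v}\,\mathrm dv\;.
\]
The last integrand extends smoothly to $v=0$.
Let $\mathcal G$ be the adjoint of the generator \eqref{generator} restricted to $\mathcal K$. It satisfies
\[
\mathcal G(T_j)=-\tfrac12\,T_j\;,\qquad\mathcal G(O^\dag O')=\mathcal G(O)^\dag O'+O^\dag\,\mathcal G(O')+\sum_i[T_i,O]^\dag\,[T_i,O']\;.
\]
We differentiate \eqref{defchi} with the maximizer held fixed.
The terms where $\mathcal G$ acts on $Y_j$ cancel, since they form a first variation at the maximum.
Using $[T_i,T_j]=0$ and writing $|O|^2=O^\dag O$, we get
\[
\dot\chi_v=-\chi_v-\sum_{i,j}\Tr\rho\left(v\,\big|[T_i,Y_j^\dag]\big|^2+(1-v)\,\big|[T_i,Y_j]\big|^2\right)\;.
\]
In particular $\dot\chi_0=-\chi_0$. Therefore
\begin{equation}\label{second}
-\lambda^2S''=\int_0^1\sum_{i,j}\Tr\rho\left(\big|[T_i,Y_j^\dag]\big|^2+\frac{1-v}{v}\,\big|[T_i,Y_j]\big|^2\right)\mathrm dv\;.
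\end{equation}
We change variable to $x=\ln\frac{v}{1-v}$.
Then $Y=(1-v)^{-1}(1+e^{x+s})^{-1}T$.
Once the factor $(1-v)^{-1}$ is taken out of $Y$, the two terms carry the measures $e^x\,\mathrm dx$ and $\mathrm dx$, respectively.
In the second term we can subtract a multiple of $T_j$ from $Y_j$.
We have
\[
\frac{e^{x/2}}{1+e^{x+s}}=e^{-s/2}\int_{\mathbb R}\frac{e^{it(x+s)}}{2\cosh\pi t}\,\mathrm dt\;,\qquad
\frac1{1+e^{x+s}}-\frac1{1+e^x}=\int_{\mathbb R}\frac{i\,e^{itx}\,(e^{its}-1)}{2\sinh\pi t}\,\mathrm dt\;.
\]
Moreover $\Tr\rho\,|O|^2=\|e^{-s/4}O\|^2$, the map $e^{-s/4}$ is multiplicative, and $e^{-s/4}(O^\dag)=(e^{s/4}O)^\dag$.
Plancherel's theorem in $x$ then turns \eqref{second} into
\[
-\lambda^2S''=\frac\pi2\int_{\mathbb R}\sum_{i,j}\left(\frac{\big\|[X_i,X_j(t)^\dag]\big\|^2}{\cosh^2\pi t}+\frac{\big\|[X_i,X_j(t)]\big\|^2}{\sinh^2\pi t}\right)\mathrm dt\geq\Gamma(X)\;.\qedhere
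\]
\end{proof}

Lemma \ref{lemder} shows that $S$ is concave.
Wherever $\lambda>0$ and $N(\lambda)\geq E_\sharp$, we can apply Theorem \ref{thmiso} with $E=N(\lambda)$, and we obtain
\begin{equation}
S'^{\,2}\leq-n\,c(N)\,S''\;.
\end{equation}
Since $S=n\,g(N)$, by \eqref{defc} this is the inequality $N''\leq0$.
Hence $N$ is concave between any two points where $N\geq E_\sharp$; the endpoint $\lambda=0$ is included by continuity.

\begin{lem}\label{lemapprox}
Let $\rho_{AM}$ have finite mean photon number and $S(M)<\infty$.
There is a sequence of states of the kind considered above whose output entropies converge to that of $\rho_{AM}$ for every $\lambda$.
\end{lem}
\begin{proof}
We restrict $M$ to the support of $\rho_M$, and we list its eigenvalues $p_1\geq p_2\geq\ldots$.
Since $p_j\leq1/j$, we have $\sum_jp_j\ln j\leq S(M)$.
There are then positive numbers $c_j\to\infty$ with $\sum_jp_j\,c_j\ln j<\infty$.
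Let $H_M$ have the eigenvectors of $\rho_M$ and the eigenvalues $c_j\ln j$, and let $H_{AM}=\sum_ia_i^\dag a_i+H_M$.
Then $\Tr e^{-tH_{AM}}<\infty$ for all $t>0$.
Under this condition the entropy is continuous in trace norm on any set of states where the mean of $H_{AM}$ is bounded \cite[Lemma 11.8]{holevo}.

We project $\rho_{AM}$ onto at most $k$ photons and onto the first $k$ eigenvectors of $\rho_M$, and we normalize.
We then mix it with the maximally mixed state on the same space, with a weight that tends to zero fast enough.
The resulting states converge to $\rho_{AM}$.
Their mean of $H_{AM}$ is bounded, because the projectors commute with $H_{AM}$.
The attenuator does not increase this mean and is continuous in trace norm, so the claim follows.
\end{proof}

We set $E_*=E_\sharp+1$.
By Lemma \ref{lemapprox}, $S$ is concave for any admissible state, so the set where $N\geq E_*$ is an interval.
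At any two of its points, the approximating states eventually have entropy photon number at least $E_\sharp$.
Their entropy photon numbers are concave between these points, and so is the limit.
Since $N(0)=E_0$ and $N(1)=E_1$, \eqref{main} follows.

It remains to construct the optimizers.
By taking tensor powers we can assume $n=1$.
Let $E_1\geq E_0$, let $\alpha$ be a standard complex Gaussian variable, and let $\rho_{AM}$ be the average of the coherent states with amplitudes $\sqrt{E_1-E_0}\,\alpha$ on $A$ and $\sqrt{E_0}\,\alpha$ on $M$.
The attenuator multiplies the first amplitude by $\sqrt\lambda$.
A beamsplitter between $B$ and $M$ then produces the vacuum and a thermal mode with $\lambda E_1+(1-\lambda)E_0$ photons on average.
Thus \eqref{main} is an equality for all $\lambda$.
If $E_1<E_0$, we build the same state on $AR$ with $E_0$ and $E_1$ exchanged.
It has only one mixed mode, so it has a Gaussian purification with a one-mode system $M$.
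Then $S(BM)=S(CR)=g\big((1-\lambda)E_0+\lambda E_1\big)$ for all $\lambda$.\hfill$\square$

\section{Relation with the Gaussian broadcast channel}\label{broadcast}
The beamsplitter with outputs $B$ and $C$ is the pure-loss broadcast channel of \cite{guha}.
Strong subadditivity says that $I(B:C|M)\geq0$.
Theorem \ref{thmmain} determines the least correlation that the two receivers must share given the memory.

\begin{cor}
Among the inputs with finite mean photon number, $S(M)=n\,g(E_0)$ and $S(AM)=n\,g(E_1)$, where $E_0,E_1\geq E_*$, the minimum of $I(B:C|M)/n$ is
\begin{equation}
g\big(\lambda E_1+(1-\lambda)E_0\big)+g\big((1-\lambda)E_1+\lambda E_0\big)-g(E_0)-g(E_1)\;.
\end{equation}
\end{cor}
\begin{proof}
We have $I(B:C|M)=S(BM)+S(CM)-S(M)-S(AM)$.
We apply \eqref{main} at $\lambda$ and at $1-\lambda$; the same Gaussian state saturates both bounds.
\end{proof}

Converse proofs for broadcast channels involve entropies averaged over a message.
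Because $E_*$ does not depend on $n$, the threshold needs to be checked only on the average.

\begin{cor}
Let $\{p_x,\rho^x_{AM}\}$ be a finite ensemble of states satisfying the hypotheses of Theorem \ref{thmmain}, and let
\[
\bar N(\lambda)=g^{-1}\left(\frac1n\sum_xp_x\,S\big((\Phi_\lambda\otimes\mathrm{id}_M)(\rho^x_{AM})\big)\right)\;.
\]
Then $\bar N$ is concave between any two points where $\bar N>E_*$.
\end{cor}
\begin{proof}
If $p_x=k_x/k$ with integers $k_x$, then $\bar N$ is the function $N$ of the $kn$-mode state $\bigotimes_x(\rho^x_{AM})^{\otimes k_x}$.
The general case follows by approximating the weights.
\end{proof}

\section{Conclusion}\label{secconcl}
For finite-energy inputs and a memory with finite entropy, the entropy photon number of the output of the multimode attenuator and of the memory is concave in the transmissivity wherever it exceeds a universal constant (Theorem \ref{thmmain}).
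Above this threshold, Gaussian states minimize $S(BM)$ for fixed $S(AM)$ and $S(M)$.
The underlying isoperimetric inequality (Theorem \ref{thmiso}) makes no reference to bosons.
The function $g$ comes out of the proof through \eqref{gint}, as it does in the bound for ladder operators (Theorem \ref{thmladder}).

We have not proved \eqref{main} below the threshold, and we have not estimated $E_*$.
Our argument loses constant factors in Proposition \ref{propmain} and in \eqref{DW}, and recovers them from the factor $\beta^2\Lambda^2$ in \eqref{last}, which is small only at high temperature.
We conjecture that one can take $E_*=0$.
This is supported by the case of a trivial memory \cite{source,epni}, and by the validity of Theorem \ref{thmladder} at every temperature.

\appendices
\section{Auxiliary Lemmas}\label{aux}
\begin{lem}\label{lemint}
Let $0<\beta\leq1/e$, and let $\theta$ be as in \eqref{deftheta}. Then
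\[
\theta\,(1-q)\leq\frac{q}{1+q}\;,\qquad\theta\sigma\leq1\;,\qquad\int_\sigma^\infty\theta(\sigma')^2\,\mathrm d\sigma'=\frac{q\,\theta}{2(1+\epsilon)}\;,
\]
and $\theta\geq\kappa$ for $1\leq\sigma\leq2$. Moreover
\begin{gather*}
\iint\left(\theta+\theta^2\sigma\right)\leq C\Lambda\;,\qquad\iint\left(\theta\sqrt\sigma+\theta\sigma+\theta\sigma^2+\theta^2\sigma^2\right)\leq C\;,\\
\iint\theta^2\sqrt\sigma\leq\frac C\beta\;,\qquad\iint\theta^2\,v(1-v)\leq\frac C{\beta^2}\;.
\end{gather*}
\end{lem}
\begin{proof}
We have $1/\theta=\epsilon\,e^\sigma+2\sinh\sigma$ with $\epsilon\leq1$, which gives the pointwise bounds.
The identity follows from $\partial_\sigma(q\theta)=-2(1+\epsilon)\,\theta^2$.
For the first integral, we use $\theta^2\sigma\leq\theta$, together with $\theta\leq1/(\epsilon+2\sigma)$ for $\sigma\leq1$ and $\theta\leq1/(2\sinh\sigma)$ for $\sigma\geq1$.
The second follows from $\theta\leq1/(2\sinh\sigma)$.
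For the last two, $\theta\leq1/(\epsilon+2\sigma)$ gives $\int_0^\infty\theta^2\sqrt\sigma\,\mathrm d\sigma\leq C/\sqrt\epsilon$ and $\int_0^\infty\theta^2\,\mathrm d\sigma\leq1/(2\epsilon)$.
In each case we conclude with $\epsilon\geq v(1-v)\,\beta^2$.
\end{proof}

\begin{lem}\label{lemj}
Let $j$ and $Q$ be as in \eqref{defj}, and let $R_\sigma(x)=e^{-\sigma x}-q+\sigma q\,(x-1)$.
For $x\geq0$ and $\sigma>0$,
\begin{gather*}
\sqrt x\,j(x)\leq\sqrt\sigma\;,\qquad\sqrt{1+x}\;|j(x)-j(1)|\leq C\,(\sigma+\sigma^2)\sqrt{Q(x)}\;,\\
|x\,j(x)-j(1)|\leq C\,(\sqrt\sigma+\sigma)\sqrt{Q(x)}\;,\qquad R_\sigma(x)\leq C\,(\sigma+\sigma^2)\,Q(x)\;.
\end{gather*}
For $1\leq\sigma\leq2$ we also have $R_\sigma(x)\geq\kappa\,Q(x)$.
\end{lem}
\begin{proof}
The first bound follows from $j\leq\sigma$ and $xj\leq1$.
For $x\leq2$ we have $Q\geq(x-1)^2/3$, and Taylor's formula bounds $|j(x)-j(1)|$, $|xj(x)-j(1)|$ and $R_\sigma(x)$ by $\sigma^2|x-1|$, $\sigma|x-1|$ and $\sigma^2(x-1)^2$, respectively.
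For $x\geq2$ we have $Q\geq x/6$, and the same three quantities are at most $\sigma$, $\min(1,\sigma x)\leq\sqrt{\sigma x}$ and $\sigma x$.
Finally, $R_\sigma(x)=q\,(e^{-y}-1+y)$ with $y=\sigma(x-1)$, and $e^{-y}-1+y\geq\kappa\,y^2/(1+|y|)$.
\end{proof}

\begin{lem}\label{lemdiv}
Let $0<\beta\leq1$, and let $\phi$ be holomorphic on $\mathbb S$, with $\phi(0)=\phi(\beta)=0$ and $|\phi(s)|\leq\Theta\,e^{C_0|s|}$.
Then $|\phi(s)|\leq\Theta\,|s(s-\beta)|\,e^{C_0(|s|+2)}$ on $\mathbb S$.
\end{lem}
\begin{proof}
For $|s|\geq2$ we have $|s(s-\beta)|\geq1$.
For $|s|\leq2$ we apply the maximum principle to $\phi(s)/\big(s(s-\beta)\big)$.
\end{proof}

\end{document}
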